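# A Short Proof That Sampled Posterior p-Values Are Asymptotically Uniform: Identifiable i.i.d. Models with an Absolutely Continuous Data-Generating Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The sampled posterior p-value (SPP) checks a Bayesian model at a single posterior draw of its parameter. Gosselin (2011) stated that, under a correct likelihood, the SPP is asymptotically uniform for general discrepancy functions, even if the analysis prior differs from the prior that generated the data. The proof was sketched using compactness, continuity and posterior consistency.

**Methodology/Principal Findings:** We give a short, complete proof for correctly specified, identifiable i.i.d. models with proper priors, when the generating prior is absolutely continuous with respect to the analysis prior. The proof consists of one change of measure and one martingale limit. It needs neither compactness nor continuity, and it gives convergence in total variation, uniformly over all measurable discrepancy functions. We also show that the original paper's further assertion, that the generating prior may be a point mass, is false in general.

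**Conclusions/Significance:** Under these conditions, the calibration of the SPP can be proved without using any property of the discrepancy function beyond measurability. Calibration at a specified parameter value needs further assumptions.

## Introduction

A goodness-of-fit p-value is easiest to interpret when its distribution under the model is known. This is hard to arrange when the same data serve both to fit the model and to check it. Plug-in and posterior predictive p-values, for example, can remain conservative in large samples [1]. Johnson [2,3] proposed evaluating the fit at one random draw from the posterior distribution. Gosselin [4] extended this construction to general discrepancy functions and named it the sampled posterior p-value, $p_{sp}$.

The main theorem of [4] concerns two priors: the prior $\pi_0$ that generates the parameter, and the prior $\pi$ used in the analysis. It states that $p_{sp}$ is exactly uniform when they agree and asymptotically uniform when they differ. The argument sketched for the second statement moves the posterior draw to the true parameter by continuity. That step is delicate, because the p-value typically becomes more sensitive to the parameter as the sample grows.

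We leave the parameter where it is and compare two probability weights instead. For a correct likelihood and proper priors, our results are as follows:

(i) In an identifiable i.i.d. model, if $\pi_0$ has a density with respect to $\pi$, then $p_{sp}$ is asymptotically uniform, uniformly over all measurable discrepancy functions. This is the theorem of [4] without its compactness and continuity conditions.

(ii) The remark in [4] that the result also holds for a Dirac $\pi_0$ is false in general. It fails in a Bernoulli example for which the simulations of [4] had already shown an anomaly.

(iii) In an identifiable i.i.d. model, given a sequence of discrepancy functions, the limiting distribution of $p_{sp}$ is uniform at $\pi$-almost every fixed parameter value at which a limit exists.

## Materials and Methods

### Review of published results

Johnson treated a chi-square discrepancy asymptotically [2], and pivotal discrepancies exactly when $\pi=\pi_0$ [3]. Gosselin [4] proved the exact result for general discrepancies, allowing ties. The principle behind it is that the data and a posterior draw have the same joint law as the data and the generating parameter. This principle is well known, and also underlies the checks of Covington and Miller [5]. Zhang [6] compared $p_{sp}$ with other Bayesian p-values.

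For $\pi\neq\pi_0$ and general discrepancies, the only earlier argument we know is the sketch in [4]. It assumes i.i.d. observations, identifiability, a compact parameter space, a discrepancy continuous in the parameter, and $\pi(\theta)>0$ wherever $\pi_0(\theta)>0$.

The ingredients of our proof are classical. The Lemma below is the randomized probability integral transform [7]. The limiting step is Doob's martingale argument [8,9], and the use of a conditionally independent copy in it is a standard device. The merging of inferences from different priors goes back to Blackwell and Dubins [10]; see [11, Section 1.3] for posterior distributions. Bhaduri et al. [12] bound the error of a different goodness-of-fit test by comparing the posteriors of two priors, which is close in spirit to our first step. Our contribution is to reduce the theorem of [4] to these elementary facts and to settle its Dirac extension.

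### Mathematical setting

Let $\Theta$ be a Borel subset of a Euclidean space. A dataset $\mathbf x=(x_1,\dots,x_n)$ of real or vector observations has a jointly measurable density $f(\mathbf x\mid\theta)$ with respect to a $\sigma$-finite measure, so discrete data are included. Write

$$m(\mathbf x)=\int f(\mathbf x\mid\theta)\,\pi(d\theta),\qquad m_0(\mathbf x)=\int f(\mathbf x\mid\theta)\,\pi_0(d\theta).$$

The posterior is $\pi(d\theta\mid\mathbf x)=f(\mathbf x\mid\theta)\pi(d\theta)/m(\mathbf x)$. We set it equal to $\pi$ where $m(\mathbf x)$ is zero or infinite.

A discrepancy function is any measurable real function $d(\mathbf x,\theta)$, and it may change with $n$. With $\mathbf X\sim f(\cdot\mid\theta)$, put

$$q(\mathbf x,\theta,\varepsilon)=P_\theta\big[d(\mathbf X,\theta)>d(\mathbf x,\theta)\big]+\varepsilon\,P_\theta\big[d(\mathbf X,\theta)=d(\mathbf x,\theta)\big].$$

This function is measurable by Fubini's theorem. Draw $\mathbf x_{obs}\sim m_0$, then $\tilde\theta\sim\pi(\cdot\mid\mathbf x_{obs})$, and an independent $\varepsilon\sim U(0,1)$. The sampled posterior p-value is

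$$p_{sp}=q(\mathbf x_{obs},\tilde\theta,\varepsilon).$$

We write $P_0$ and $E_0$ for probability and expectation in this experiment. The assumptions are:

- **(A1)** The same likelihood $f$ generates and analyzes the data, as in the notation above.
- **(A2)** Both priors are proper.
- **(A3)** Given $\theta$, the observations are i.i.d. with distribution function $F(\cdot\mid\theta)$, and distinct values of $\theta$ give distinct distribution functions.
- **(A4)** $\pi_0(d\theta)=w(\theta)\,\pi(d\theta)$ for some measurable $w\ge0$.

When the priors are given by densities with respect to a common measure, (A4) is the positivity condition of [4], with $w=\pi_0/\pi$. We do not assume that $w$ is bounded or continuous.

Besides the strong law of large numbers, the main proof uses one limit theorem.

**Lévy's upward theorem** [13, Theorem 14.2]. *If $Y$ is integrable, then $E[Y\mid x_1,\dots,x_n]\to E[Y\mid x_1,x_2,\dots]$ almost surely and in $L^1$.*

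## Results

### $p_{sp}$ is uniform when the priors agree

**Lemma.** *Fix $\theta$. If $\mathbf x\sim f(\cdot\mid\theta)$ and $\varepsilon\sim U(0,1)$ are independent, then $q=q(\mathbf x,\theta,\varepsilon)$ is uniform on $[0,1]$.*

**Proof.** Let $D=d(\mathbf x,\theta)$ and $s\in(0,1)$. Choose a quantile $c$ such that $a:=P(D>c)\le s\le P(D\ge c)=:b$. On $\{D>c\}$ we have $q\le s$, and on $\{D<c\}$ we have $q\ge s$. On $\{D=c\}$, which has probability $b-a$, we have $q=a+\varepsilon(b-a)$. This last event therefore contributes $s-a$ to both $P(q<s)$ and $P(q\le s)$. Hence $P(q<s)\le s\le P(q\le s)$ for every $s$, which forces uniformity. ∎

If $\pi_0=\pi$, the pair $(\mathbf x_{obs},\tilde\theta)$ has law $m(\mathbf x)\pi(d\theta\mid\mathbf x)=\pi(d\theta)f(\mathbf x\mid\theta)$. Applying the Lemma conditionally on $\tilde\theta$ gives the exact result of [4], under (A1) and (A2) alone.

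### $p_{sp}$ is asymptotically uniform when $\pi_0$ has a density with respect to $\pi$

**Theorem.** *Under (A1)–(A4),*

$$\sup_{d,\,B}\big|P_0(p_{sp}\in B)-|B|\big|\longrightarrow0\qquad(n\to\infty),$$

*where $d$ ranges over all discrepancy functions, $B$ ranges over the Borel subsets of $[0,1]$, and $|B|$ is Lebesgue measure.*

**Proof.** Let $P$ and $E$ refer to the analyst's own model: $\theta\sim\pi$, the terms of $\mathbf x_\infty=(x_1,x_2,\dots)$ are i.i.d. from $F(\cdot\mid\theta)$, and $\varepsilon$ is an independent uniform variable. With $\mathbf x=(x_1,\dots,x_n)$, set

$$w_n=E[w(\theta)\mid\mathbf x],\qquad I=\mathbf 1\{q(\mathbf x,\theta,\varepsilon)\in B\}.$$

*Step 1: two weights.* Bayes' formula gives $m_0=w_n\,m$. So the law $m_0(\mathbf x)\pi(d\theta\mid\mathbf x)$ of $(\mathbf x_{obs},\tilde\theta)$ has density $w_n$ with respect to the law of $(\mathbf x,\theta)$. Also, $E[I\mid\theta]=|B|$ by the Lemma, and $E\,w(\theta)=1$. These two facts give

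$$P_0(p_{sp}\in B)=E[w_n\,I],\qquad |B|=E[w(\theta)\,I].\tag{1}$$

Subtracting,

$$\big|P_0(p_{sp}\in B)-|B|\big|\le E\,|w_n-w(\theta)|,\tag{2}$$

and the right side involves neither $d$ nor $B$.

*Step 2: the weights merge.* By Lévy's theorem, $w_n\to E[w(\theta)\mid\mathbf x_\infty]$ in $L^1$. To identify this limit, let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathbf x_\infty$. By the strong law, the empirical distribution functions of the data converge almost surely to $F(\cdot\mid\theta)$ at all rational points. Since $(\mathbf x_\infty,\theta')$ has the same law as $(\mathbf x_\infty,\theta)$, they also converge to $F(\cdot\mid\theta')$. Identifiability gives $\theta'=\theta$ almost surely. Thus

$$E[w(\theta)\mid\mathbf x_\infty]=E[w(\theta')\mid\mathbf x_\infty,\theta]=w(\theta),$$

and the right side of (2) tends to zero. ∎

### The Dirac extension is false in general

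This subsection is not needed for the Theorem. It concerns the assertion in [4] that the conclusion persists when $\pi_0=\delta_{\theta_0}$. If $\theta_0$ is an atom of $\pi$, then (A4) holds and the Theorem applies. A positive prior density at $\theta_0$, however, is not enough.

The following example has a compact parameter space, an identifiable i.i.d. likelihood, an interior true value, and a discrepancy that does not depend on $\theta$.

**Proposition.** *Take Bernoulli observations, $\Theta=[0,1]$, any fixed Beta prior $\pi$, and $\pi_0=\delta_{1/2}$. Let $d(\mathbf x)=\bar x(1-\bar x)$ be the empirical variance. Then $E_0\,p_{sp}$ converges to a limit strictly below $1/2$. In particular, $p_{sp}$ is not asymptotically uniform.*

**Proof.** Let $\bar x$ be the observed mean, and let $\bar X$ be the mean of a replicate dataset drawn at $\tilde\theta$. Put

$$Z_n=2\sqrt n\,(\bar x-\tfrac12),\qquad W_n=2\sqrt n\,(\tilde\theta-\bar x),\qquad V_n=2\sqrt n\,(\bar X-\tilde\theta).$$

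We find their limits in turn.

- By the central limit theorem, $Z_n$ converges in law to $N(0,1)$.
- Let $\pi=\mathrm{Beta}(\alpha,\beta)$. Given the data, $\tilde\theta$ has the law of $G/(G+H)$, where $G$ and $H$ are independent unit-scale Gamma variables with shapes $n\bar x+\alpha$ and $n(1-\bar x)+\beta$. Thus $\tilde\theta-\bar x$ has the law of $[(1-\bar x)G-\bar xH]/(G+H)$. As $\bar x\to1/2$, the numerator is asymptotically normal with mean $O(1)$ and variance asymptotic to $n/4$, while $(G+H)/n\to1$ in probability. So the conditional law of $W_n$ tends to $N(0,1)$.
- Given the data and $\tilde\theta$, the variable $n\bar X$ is binomial with success probability $\tilde\theta$, and $\tilde\theta\to1/2$ in probability. So the conditional law of $V_n$ tends to $N(0,1)$ in probability.

Conditioning successively in the joint characteristic function shows that $(Z_n,W_n,V_n)$ converges in law to three independent standard normal variables $(Z,W,V)$.

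Since $d(\mathbf x)=\frac14-(\bar x-\frac12)^2$, the replicate has the larger discrepancy exactly when $|Z_n+W_n+V_n|<|Z_n|$. Ties have probability zero in the limit. With $S=W+V$, we obtain

$$E_0\,p_{sp}\longrightarrow P\big(|Z+S|<|Z|\big).$$

Given $Z$, this event requires the centered normal variable $S$ to lie between $0$ and $-2Z$, which has probability strictly below $1/2$. Finally, $p_{sp}$ is bounded, so convergence to the uniform law would force its mean to tend to $1/2$. ∎

The limit equals $\frac12P(|S|<2|Z|)\approx0.304$. Centering the variance by $\theta(1-\theta)$ leaves $p_{sp}$ unchanged, so the same conclusion holds for the centered variance.

The Theorem nevertheless has the following consequence for fixed parameters.

**Corollary.** *Assume (A1)–(A3) and fix a sequence of discrepancy functions. Let $C$ be the set of $\theta$ for which the law of $p_{sp}$ under $\pi_0=\delta_\theta$ has a weak limit $L_\theta$. Then $L_\theta$ is uniform for $\pi$-almost every $\theta\in C$. It is also uniform at any point $\theta_0$ of the support of $\pi$ such that $L_\theta$ exists near $\theta_0$ and is weakly continuous at $\theta_0$.*

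**Proof.** On $[0,1]$, weak convergence is equivalent to convergence of all moments. Hence $C$ is Borel, and the $j$th moment $g_j(\theta)$ of $L_\theta$ is measurable on $C$. For any Borel $A\subset C$ with $\pi(A)>0$, apply the Theorem with $\pi_0=\pi(\cdot\mid A)$. Dominated convergence gives

$$\int_A g_j\,d\pi=\frac{\pi(A)}{j+1}.$$

So, almost everywhere on $C$, $g_j=1/(j+1)$ for all $j$. These moments characterize the uniform law. For the second statement, every neighborhood of $\theta_0$ has positive prior mass and so contains a point where $L_\theta$ is uniform. Continuity completes the proof. ∎

## Discussion

### Synthesis of results

The identities (1) express the actual and the nominal probability as expectations of the same indicator. One is weighted by the prior ratio $w(\theta)$, and the other by the posterior mean of that ratio. Under (A1)–(A4), the data eventually determine $\theta$, so the two weights merge.

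The simulations in [4] found persistent non-uniformity for the Bernoulli variance at $\theta_0=1/2$. That paper left open whether the cause was slow convergence or a restriction on the theorem. The Proposition shows that it is a restriction.

### The relative merits of the two arguments

The route in [4] first proves the exact case by rearranging multiple integrals. It then cites a posterior consistency theorem, replaces $\tilde\theta$ by $\theta_0$ inside the p-value, and integrates over $\theta_0$.

Continuity of $d$ does not justify that replacement. For $N(\theta,1)$ observations and $d=\bar x$, we have $q=\Phi(\sqrt n(\theta-\bar x))$, where $\Phi$ is the standard normal distribution function. This changes by order one across the width of the posterior. Moreover, the replacement would give uniformity at each fixed $\theta_0$, which the Proposition rules out.

Our proof has no such step. The discrepancy drops out in (2), before any limit is taken, and the remaining limit is proved directly from Lévy's theorem and the strong law.

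### Notes on using the bound

Under (A1), (A2) and (A4), Step 1 holds at every sample size, with two practical consequences.

First, if $w\le M$, then $w_n\le M$, and (1) gives $P_0(p_{sp}\in B)\le M|B|$. This is in line with the finding in [4] that an overly diffuse analysis prior does less harm than an overly sharp one.

Second, for any integrable statistic $h(\mathbf x)$, Jensen's inequality gives $E|w_n-h|\le E|w(\theta)-h|$. Suppose that $w$ is $K$-Lipschitz and $\hat\theta$ is an estimator with values in $\Theta$. Taking $h=w(\hat\theta)$ bounds the right side of (2) by $2K\,E\|\hat\theta-\theta\|$. In the Bernoulli model with $\hat\theta=\bar x$, this is at most $K/\sqrt n$.

### Final remarks

It is suggested in [4] that the result should extend to independent observations whose densities are themselves drawn from a common law. Our proof covers this case in the following form. Let $x_i$ have density $f(\cdot\mid c_i,\theta)$, where the observed Euclidean covariates $c_i$ are i.i.d. with a law free of $\theta$. Assume (A1), (A2) and (A4), and suppose that the law of the pair $(c_i,x_i)$ identifies $\theta$. If replicates are drawn with the covariates held fixed, the Lemma applies conditionally on the covariates. Steps 1 and 2 then apply verbatim to the i.i.d. pairs, and the Theorem holds with $P_0$ also averaging over the covariates.
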